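# A Short Proof That the Min–Max Regret Independent Set Problem with Interval Weights Is NP-Hard on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract:** Klobučar and Manger proved that the min–max regret variant of the maximum weighted independent set (MWIS) problem is NP-hard on trees whose vertex weights are given by intervals. This note gives a simpler, self-contained proof. The reduction uses only intervals with lower bound zero. The maximal regret of a solution is then the conventional optimum of the graph left after deleting that solution. In our instances this graph consists of a star and isolated vertices, so its optimum can be read off directly. The proof also strengthens the theorem: the problem on trees remains NP-hard when all lower bounds are zero.

**Keywords:** independent set; min–max regret; interval uncertainty; tree; NP-hardness

## 1. Introduction

A set of vertices in an undirected graph is *independent* if no edge joins two of its members. Given non-negative vertex weights, the maximum weighted independent set (MWIS) problem asks for an independent set of largest total weight. It models a choice among conflicting options, such as nearby locations or overlapping time slots. The problem is NP-hard in general [1], but solvable in linear time on trees [2].

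In *robust optimization* [3,4], a solution has to be chosen before the weights are known. Under *interval uncertainty*, each weight may take any value from its own interval, regardless of the other weights. The *min–max regret* criterion then selects a solution whose worst possible shortfall from the optimum is smallest.

Klobučar and Manger [5, Theorem 1] showed that this variant of the MWIS problem is NP-hard even on trees. Our aim is to prove their theorem more simply. The only result that the proof takes from the literature is the NP-completeness of the partition problem.

The closest earlier work is [5] itself, which contains the only proof for trees known to us. It adapts a reduction from partition by Kasperski and Zieliński [6, Theorem 7], who settled a question on interval graphs left open by Talla Nobibon and Leus [7]. We keep partition as the source problem, and we keep the tree from [5]. Our contribution is a different choice of intervals, all starting at zero, which replaces the regret calculations by an inspection of one star.

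Viewing regret in terms of deletion is also a known idea. Intervals $[0,1]$ have been used to prove hardness of the min–max regret spanning tree problem [8,9], and explicit deletion formulas for spanning trees and assignments appear in [10, Proposition 1 and Lemma 6]. The formula needed here is a special case of the standard worst-scenario formula [4,5,7]. We prove it directly from the definitions.

Section 2 defines the problem and derives the deletion formula. Section 3 gives the reduction. Section 4 compares the argument with the earlier one, and Section 5 concludes.

## 2. Min–Max Regret Variant

Let each vertex $v$ of a graph $G$ be assigned an interval $[l(v),u(v)]$, whose endpoints are non-negative integers written in binary. A *scenario* $s$ picks an integer weight from the interval of every vertex. Let $F(X,s)$ be the total weight of a vertex set $X$ under $s$. The *maximal regret* of an independent set $X$ is

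$$R(X)=\max_{s}\,\max_{Y}\,\bigl(F(Y,s)-F(X,s)\bigr),$$

where $s$ ranges over all scenarios and $Y$ over all independent sets.

**Definition 1.** *An independent set is a min–max regret solution if no independent set has smaller maximal regret.*

Write $u(Y)=\sum_{v\in Y}u(v)$, and let $G-X$ be the graph obtained from $G$ by deleting the vertices of $X$.

**Proposition 1.** *Suppose that all lower bounds are zero. Then every independent set $X$ satisfies*

$$R(X)=\max\{\,u(Y) : Y \text{ is an independent set of } G-X\,\}.$$

**Proof.** For every scenario $s$ and every independent set $Y$ of $G$,

$$F(Y,s)-F(X,s)\le F(Y\setminus X,s)\le u(Y\setminus X).$$

Since $Y\setminus X$ is independent in $G-X$, this gives "$\le$". For "$\ge$", take the scenario $s$ with weight $0$ on $X$ and the upper bounds elsewhere. Then $F(Y,s)-F(X,s)=u(Y)$ for every independent set $Y$ of $G-X$. □

## 3. Hardness on Trees

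We can now prove the theorem of Klobučar and Manger, with an additional restriction on the intervals.

**Theorem 1.** *Computing a min–max regret solution of the MWIS problem on a tree with interval weights is NP-hard. This holds even if all lower bounds are zero.*

**Proof.** We reduce from the *partition problem*, which is NP-complete [1]. Write $a(I)=\sum_{i\in I}a_i$.

**Instance:** positive integers $a_1,\dots,a_n$, written in binary, with sum $A$.

**Question:** can $\{1,\dots,n\}$ be split into two parts $I$ and $J$ with $a(I)=a(J)$?

Let $T$ be the tree with a root $r$ and with edges $rx_i$ and $x_iy_i$ for $i=1,\dots,n$ (Figure 1). Assign the intervals

- $[0,A]$ to $r$,
- $[0,2a_i]$ to $x_i$,
- $[0,a_i]$ to $y_i$.

This construction takes polynomial time.

```
interval             T                     T - X

[0, A]               r                          r
               +---+-+-+---+                  +-+-+
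[0, 2a_i]      x1  x2  x3  x4                 x3  x4
               |   |   |   |
[0, a_i]       y1  y2  y3  y4         y1  y2
```

**Figure 1.** The tree for $n=4$, and what remains after deleting $X=\{x_1,x_2,y_3,y_4\}$.

Every independent set $X$ determines a split

$$I=\{i : x_i\in X\},\qquad J=\{j : x_j\notin X\},$$

and every split arises in this way. We may assume that $X$ contains all $y_j$ with $j\in J$. Indeed, adding them preserves independence and the split, and by Proposition 1 it cannot increase $R(X)$.

Now $T-X$ consists of the isolated vertices $y_i$ ($i\in I$) and the star with center $r$ and leaves $x_j$ ($j\in J$). A heaviest independent set takes all the isolated vertices, together with either the center or all the leaves. By Proposition 1 and the equality $a(I)+a(J)=A$,

$$R(X)=a(I)+\max\{A,\;2a(J)\}=A+\max\{a(I),\,a(J)\}. \tag{1}$$

If $r\in X$, the center is missing, but (1) still holds, because then $I=\emptyset$ and the leaves, of total weight $2A$, are the better choice anyway.

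By (1), the split determined by any min–max regret solution minimizes $\max\{a(I),a(J)\}$ over all splits. Hence its two parts have equal sums if and only if the answer to the partition instance is "yes". □

## 4. Comparison with the Earlier Proof

With $b=A/2$, the proof in [5] gives $r$, $x_i$ and $y_i$ the intervals

$$[0,\,b],\qquad \left[3b-\tfrac32a_i,\;3b\right],\qquad [3b-a_i,\;3b-a_i].$$

Proposition 1 does not apply to that instance, since the vertices $y_i$ have fixed positive weights. The new intervals simplify the argument in three ways.

- **No general worst-scenario lemma is needed.** The earlier proof relies on [5, Proposition 3], which identifies the worst scenario for arbitrary intervals. Here, the one-line estimate in Proposition 1 suffices.
- **No difference of weights has to be computed.** The earlier proof evaluates the solution under its worst scenario, optimizes over two types of competing solutions, and subtracts, so that the offsets $3nb$ cancel. Here, the regret is the optimum of a star plus isolated vertices.
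- **One formula covers all cases.** The earlier proof excludes solutions containing the root by a separate regret value, and it establishes two implications about the threshold $\frac32 b$. Identity (1) includes those solutions and gives both implications at once.

## 5. Conclusions

We have given a short proof that the min–max regret MWIS problem under interval uncertainty is NP-hard on trees. On the constructed instances, minimizing the maximal regret amounts to splitting a list of integers as evenly as possible.

The proof also shows that positive lower bounds are not needed for hardness. By Proposition 1, the result can therefore be stated without mentioning uncertainty: given a vertex-weighted tree, it is NP-hard to find an independent set whose deletion minimizes the maximum weight of an independent set in the remaining forest. As in [5], the reduction starts from partition and uses weights written in binary, so it does not establish strong NP-hardness.
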